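# UNIFORM CONSISTENCY OF REGRESSION M-SMOOTHERS SIMULTANEOUSLY IN THE ψ-FUNCTION: THE EXACT CONSTANT

Claude

*Autonomous unpublished manuscript*

A kernel M-smoother is indexed by a monotone function ψ. We find the price of requiring uniformity in ψ as well as in the design variable. Here ψ runs through all standardized monotone functions below a bound, which may grow almost as fast as $(nh/\log n)^{1/2}$. For bandwidths $h$ of polynomial order and negligible bias, the usual rate survives, but the constant in the law of the logarithm changes. For the studentized estimating equation it is given by the root of a cubic. This yields the critical value for confidence bands that allow any data-dependent choice of a bounded monotone ψ. For i.i.d. errors with finite Fisher information, we obtain the exact constant for the estimators themselves, given a lower bound on their efficiency. Fixed and stochastic designs are covered.

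## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent responses at design points $x_1,\dots,x_n$ in $I=[0,1]$. Write $P_x$ and $E_x$ for the law and expectation of a response at $x$. If the design is stochastic, we argue conditionally on it. A nondecreasing function ψ determines a regression curve $m_\psi$ through

$$E_x\psi(Y-m_\psi(x))=0. \tag{1.1}$$

The corresponding estimator $m_{n,\psi}(x)$ is any θ at which

$$\textstyle\sum_{i=1}^n\alpha_i(x)\psi(Y_i-\theta) \tag{1.2}$$

vanishes or changes sign. The $\alpha_i$ are local weights with bandwidth $h=h_n$ and sum one.

Härdle and Luckhaus (1984) treated ψ as an index of the regression problem. For one value of the index at a time, they gave conditions under which

$$\text{(UC)}\qquad \sup_{x\in I}|m_{n,\psi}(x)-m_\psi(x)|=O_p(r_n).$$

For bounded ψ their rate, apart from bias, is $r_n=(\log n/nh)^{1/2}$, and $r_n$ has this meaning below. We ask what happens when the supremum is also taken over the index. This is the quantity that matters if ψ is chosen after looking at the data, perhaps differently at each $x$.

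The answer depends on two exponents. Standardize ψ to unit variance, allow it to be as large as $B=B_n$, and suppose that

$$h=n^{-L+o(1)},\qquad B^2=n^{D+o(1)}.$$

For $t\ge0$ put $J(t)=0$ if $t^2\le D$, and $J(t)=t^2-3D^{2/3}t^{2/3}+2D$ otherwise. For $0\le\rho\le1$ let

$$\kappa(\rho)=\max\{\rho z+(1-\rho^2)^{1/2}t:\ z,t\ge0,\ z^2+J(t)\le 2L\}. \tag{1.3}$$

If $D=0$ or $\rho=1$, this is the classical constant $(2L)^{1/2}$. In all other cases it is larger. For $D>0$,

$$\kappa(0)^2=Dw^3,\qquad\text{where } w>1 \text{ solves } w^3-3w+2=2L/D. \tag{1.4}$$

Assume regular weights, negligible bias and a growth restriction on $B$, which for Nadaraya–Watson weights is $Br_n\to0$. Theorem 1 shows that the studentized sum (1.2), evaluated at $m_\psi(x)$ and maximized over $x$ and ψ, is asymptotic to $\kappa(0)(\log n)^{1/2}$. Theorem 2 treats i.i.d. errors with finite Fisher information. It shows that κ(ρ) is the constant for the standardized errors of the estimators with efficiency at least $\rho^2$, and it also admits unbounded ψ under a moment bound. All limits are first order limits in probability.

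The constant changes because a monotone function bounded by $B$ can spread its variance over about $\log B$ dyadic ranges in the tails of $P_x$. When $D>0$, this number is comparable to the logarithm of the number of disjoint windows, and the two sources of fluctuation interact.

In the first two examples $K\ge0$ is continuously differentiable, vanishes outside $[-\frac12,\frac12]$, and has $K(0)>0$. A fixed design has spacings of exact order $1/n$. A stochastic design is i.i.d. with a density on $I$ bounded away from zero and infinity.

EXAMPLE 1. The Nadaraya–Watson weights are proportional to $K_i(x)=K((x-x_i)/h)$.

EXAMPLE 2. The weights of Gasser and Müller (1979) are proportional to
$$K_i(x)=\int_{s_{i-1}}^{s_i}K((x-u)/h)\,du,$$
where the design is ordered, $s_{i-1}\le x_i\le s_i$, $s_0=0$ and $s_n=1$.

EXAMPLE 3. Let ψ be fixed, or range over a fixed small family. Härdle, Janssen and Serfling (1988) proved strong uniform rates, and Härdle (1989) found the limit law of the maximal deviation for one ψ. The closest earlier result is that of Einmahl and Mason (2000). They obtained the exact almost sure constant for kernel sums, uniformly over a fixed Vapnik–Chervonenkis class whose envelope has more than two moments. Mason (2004) gave a functional law, and Varron and Van Keilegom (2011) added uniformity in the bandwidth. In these laws the constant for the class is that of its worst member. The monotone functions do not form a Vapnik–Chervonenkis class, and for $D>0$ their constant exceeds that of every member.

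EXAMPLE 4. Let ψ be selected from the data. Chichignoud and Lederer (2014) select the contrast of a local M-estimator by minimizing an estimated variance. In linear regression, Feng, Kao, Xu and Samworth (2024) identify the best monotone ψ and estimate it with cross-fitting. Theorem 1 gives bands that hold for every rule that selects a bounded monotone ψ. They are analogous to the simultaneous bounds for monotone contrasts in normal models of Marcus and Peritz (1976).

For a single sample, the squared supremum of the empirical process over standardized monotone functions is the statistic of Groeneboom and Pyke (1983), which has order $\log n$. We need large deviations for a bounded, weighted version of it. Bartl and Mendelson (2023) give bounds, without exact constants, for estimating means of monotone functions uniformly under a growth condition.

EXAMPLE 5. For Lipschitz curves the optimal bandwidth exponent is $L=1/3$ (Stone, 1982). Take $h=n^{-1/3}/\log n$ and $B=(nh)^{1/2}/(\log n)^2$, so that $D=2/3$. The cubic becomes $w^3-3w+1=0$, and

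$$\kappa(0)/(2L)^{1/2}=(2\cos 40^\circ)^{3/2}=1.896\ldots.$$

Even if only estimators with efficiency at least 95% are admitted, (1.3) gives a factor of about 1.22.

## 2. Results

Write $\ell=\log n$ and

$$N(x)=1/\textstyle\sum_i\alpha_i^2(x),\qquad a_i(x)=N(x)^{1/2}\alpha_i(x).$$

The following assumptions will be used, with a constant $C_0\ge1$ and a sequence $\beta=\beta_n$.

(A1) $\ell^{-1}\log(1/h)\to L\in(0,1)$, and each interval of length $h$ contains at most $C_0nh$ design points.

(A2) The $\alpha_i$ are nonnegative and continuously differentiable, sum to one, and vanish for $|x-x_i|>h$. For all $x\in I$ and all $i$,
$$N(x)\ge nh/C_0,\qquad \textstyle\sum_j a_j'(x)^2\le C_0h^{-2},\qquad a_i(x)+h|a_i'(x)|\le\beta .$$

(A3) The laws $P_x$ have no atoms and, with $H$ ranging over half-lines,
$$\omega=\sup_{|x-x'|\le h}\ \sup_H|P_x(H)^{1/2}-P_{x'}(H)^{1/2}|=o((nh)^{-1/2}).$$

(A4) $Y_i=m(x_i)+\varepsilon_i$. The errors are i.i.d., independent of the design, and have an absolutely continuous density $f$ with $\int f'^2/f<\infty$.

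(A5,∞) $B\to\infty$, $\ B\beta\ell^{1/2}\to0$, and $2\ell^{-1}\log B\to D$.

(A5,k) For a given $k\in(2,\infty)$: $\ B\to\infty$, $\ B\beta n^{1/k}\ell^{-1/2}\to0$, and $\frac{2k}{k-2}\ell^{-1}\log B\to D$.

The Cauchy–Schwarz inequality and the bound $1=\sum a_i^2\le\beta N^{1/2}$ show that (A1) and (A2) imply

$$nh/C_0\le N(x)\le 2C_0nh,\qquad \beta\ge N(x)^{-1/2}\ge n^{-1/2}. \tag{2.1}$$

To verify (A2) in the examples, let $\mathbf K=(K_i(x))_i$. Then $a=\mathbf K/|\mathbf K|$, so $|a'|\le|\mathbf K'|/|\mathbf K|$ and $|a_i'|\le(|K_i'|+a_i|\mathbf K'|)/|\mathbf K|$. In Example 1, $K_i+h|K_i'|$ is bounded, while $\sum K_i$ and $|\mathbf K|^2$ have exact order $nh$. In Example 2, $K_i+h|K_i'|=O(s_i-s_{i-1})$ and $\sum K_i$ has exact order $h$. The squared spacings in a window sum to $O(h/n)$, so $|\mathbf K|^2$ has exact order $h/n$.

For a stochastic design these statements hold uniformly in $x$ with probability tending to one, by binomial tail bounds and the exponential representation of spacings. Thus one can take $\beta=C(nh)^{-1/2}$, except that in Example 2 with stochastic design the largest spacing costs a further factor ℓ. In all four cases (A5,∞) permits every $D\in[0,1-L]$.

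The modulus ω is at most the largest $L^2$ distance between the square roots of the densities of $P_x$ and $P_{x'}$, for $|x-x'|\le h$. Hence (A3) holds if $x\mapsto P_x$ is Lipschitz in Hellinger distance and $nh^3\to0$.

For bounded nondecreasing $\psi\not\equiv0$ define the observable statistic

$$T_\psi(x,\theta)=\frac{N(x)^{1/2}\sum_i\alpha_i(x)\psi(Y_i-\theta)}{\max\{[\sum_i\alpha_i(x)\psi^2(Y_i-\theta)]^{1/2},\ B^{-1}\sup|\psi|\}}.$$

The second term in the denominator incorporates the bound $B$, so ψ needs no further restriction.

THEOREM 1. *Assume* (A1)–(A3) *and* (A5,∞). *Then*

$$\ell^{-1/2}\sup_{\psi}\,\sup_{x\in I}|T_\psi(x,m_\psi(x))|\to\kappa(0)\quad\text{in probability}.$$

*The supremum extends over all bounded nondecreasing* $\psi\not\equiv0$ *and all solutions of* (1.1). *Consequently, the probability that the sets* $\{\theta:|T_\psi(x,\theta)|\le c\ell^{1/2}\}$ *cover all these values* $m_\psi(x)$ *simultaneously tends to one if* $c>\kappa(0)$, *and to zero if* $c<\kappa(0)$.

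REMARK. When $\beta=C(nh)^{-1/2}$, the growth condition in (A5,∞) is $Br_n\to0$. If instead $Br_n\to\infty$, even the rate fails. Take uniform responses and $\psi=1_{(1-p,\infty)}-p$ with $p=cr_n^2$, so that $m_\psi=0$. For small $c$, a given window has no response above $1-p$ with probability at least $n^{-L/2}$. With probability tending to one, this happens in one of $n^{L+o(1)}$ disjoint windows. At its centre $|T_\psi|\ge N^{1/2}\min(1,pB)$, which has larger order than $\ell^{1/2}$.

We turn to the estimators under (A4). Translating ψ moves $m_\psi$ and $m_{n,\psi}$ equally, and positive multiples of ψ give the same estimator. We therefore standardize by

$$E\psi(\varepsilon)=0,\qquad E\psi^2(\varepsilon)=1, \tag{2.2}$$

so that $m$ solves (1.1). Put $\lambda_\psi=-\int\psi f'$. The usual asymptotic variance of $m_{n,\psi}(x)$ is $1/(N(x)\lambda_\psi^2)$. Let $\lambda_*\in(0,\infty)$ be the supremum of $\lambda_\psi$ over nondecreasing ψ satisfying (2.2). Then $(\lambda_\psi/\lambda_*)^2$ is the efficiency relative to the best monotone ψ.

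For $0<\rho<1$, let $\Psi_n(\rho,k)$ consist of all nondecreasing ψ that satisfy (2.2), $\lambda_\psi\ge\rho\lambda_*$, and

$$\begin{aligned}&\sup|\psi|\le B &&\text{if } k=\infty,\\ &E|\psi(\varepsilon-\theta)|^k\le B^k\ \text{ for }|\theta|\le\ell^{1/2}r_n &&\text{if } k<\infty.\end{aligned}$$

Write $\omega_m(h)=\sup_{|x-x'|\le h}|m(x)-m(x')|$.

THEOREM 2. *Let* $2<k\le\infty$ *and* $0<\rho<1$. *Assume* (A1), (A2), (A4) *and* (A5,k). *Then*

$$\sup_{\psi\in\Psi_n(\rho,k)}\,\sup_{x\in I}|m_{n,\psi}(x)-m(x)|\le\omega_m(h)+O_p(r_n).$$

*If also* $\omega_m(h)=o(r_n)$, *then*

$$\ell^{-1/2}\sup_{\psi\in\Psi_n(\rho,k)}\,\sup_{x\in I}N(x)^{1/2}\lambda_\psi|m_{n,\psi}(x)-m(x)|\to\kappa(\rho)\quad\text{in probability},$$

*whereas for any one nonrandom sequence* $\psi_n\in\Psi_n(\rho,k)$ *the limit is* $(2L)^{1/2}$. *If* $f$ *is symmetric and only odd* ψ *are admitted, the limit for the class is* κ(ρ) *with* $D$ *replaced by* $D/2$.

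## 3. Proofs

Both theorems reduce to a statement about independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$. Let $\mathcal M(b)$ be the set of nondecreasing $g$ on $(0,1)$ with $\int g=0$, $\|g\|\le1$ and $\sup|g|\le b$. Put

$$Z(x,g)=\textstyle\sum_ia_i(x)\big(g(U_i)-\int g\big),\qquad W(g)=\int g\,dW,$$

where $W$ is Brownian motion. The letter $C$ denotes varying constants. Nonmeasurable suprema are understood in outer probability. Lemmas 1–3 are in the Appendix.

PROPOSITION. *Assume* (A1) *and* (A2). *Let* $b=b_n\ge2$ *with* $b\beta\ell^{1/2}\to0$, *and let* $\mathcal G_n\subset\mathcal M(b)$ *be any nonempty classes. Put* $W^*=\sup_{\mathcal G_n}|W(g)|$, *and let* $q_n(c)$ *be the smallest* $q$ *with* $P(W^*>q)\le n^{-c}$. *Then*

$$\sup_{x\in I}\sup_{g\in\mathcal G_n}|Z(x,g)|=q_n(L)+o_p(\ell^{1/2}). \tag{3.1}$$

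*Moreover, if* $\delta_n\to0$, *then uniformly in* $x\in I$ *and in* $g,\tilde g\in\mathcal M(b)$ *with* $\|g-\tilde g\|\le\delta_n$,

$$Z(x,g)=O_p(\ell^{1/2}),\qquad Z(x,g)-Z(x,\tilde g)=o_p(\ell^{1/2}). \tag{3.2}$$

By centring and scaling, (3.2) extends to nondecreasing functions with $\|g\|=O(1)$ and $\sup|g|=O(b)$.

PROOF. Fix a small $\delta>0$. In Lemma 1 choose $R$ so large that $CR^{-1/4}\le\delta$. Let $e_1,\dots,e_d$ be an orthonormal basis of the centred step functions of that partition. Then $d=O(\ell)$. The vectors $V_i=(e_j(U_i))_j$ have mean zero, identity covariance and $|V_i|^2\le2Rb^2$.

Apply Lemma 2 to $\xi(x)=\sum a_i(x)V_i$ and the seminorm $p(z)=\sup_{\mathcal G_n}|\sum_jz_j\langle g,e_j\rangle|$. Write $Z^*(x)=\sup_{\mathcal G_n}|Z(x,g)|$. Together with Lemma 1(a) we get, for large $n$ and all $x$ and $t$,

$$P\{Z^*(x)\ge t+3\delta\ell^{1/2}\}\le n^\delta P\{W^*>t\}+3n^{\delta-2}. \tag{3.3}$$

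The same holds with $Z^*(x)$ and $W^*$ interchanged.

As in Härdle and Luckhaus (1984), we pass to a mesh by differentiating the weights. Let the mesh have width at most $\eta h$ and $O(1/h)$ points. On a mesh interval, the oscillation of $Z(\cdot,g)$ is at most

$$\int\sup_{g\in\mathcal M(b)}\Big|\sum_ia_i'(u)g(U_i)\Big|\,du,$$

where the integral extends over that interval. By Lemma 1(b), with $c_i=ha_i'(u)/C_0$, and Minkowski's inequality, this has $L^{2\ell}$ norm at most $C\eta\ell^{1/2}$. Fix $\eta=\delta/(eC)$. By Markov's inequality the integral exceeds $\delta\ell^{1/2}$ with probability at most $n^{-2}$. Thus, with probability tending to one, all these oscillations are at most $\delta\ell^{1/2}$.

Sum (3.3) over the mesh with $t=q_n(L+2\delta)$. With probability tending to one,

$$\sup_xZ^*(x)\le q_n(L+2\delta)+4\delta\ell^{1/2}.$$

For the converse, note that $P\{W^*\ge q_n(c)\}\ge n^{-c}$. The interchanged form of (3.3) gives

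$$P\{Z^*(x)>q_n(L-2\delta)-3\delta\ell^{1/2}\}\ge\tfrac12n^{-L+\delta}.$$

At points $3h$ apart these events are independent. There are $n^{L+o(1)}$ such points, so one of the events occurs with probability tending to one.

Since $\|g\|\le1$, the Gaussian isoperimetric inequality (Borell, 1975) states that $P(W^*\le q)\ge\Phi(z)$ implies $P(W^*\le q+t)\ge\Phi(z+t)$ for $t\ge0$, where Φ is the standard normal distribution function. Hence, for $c<c'$,

$$0\le q_n(c')-q_n(c)\le[(2c')^{1/2}-(2c)^{1/2}+o(1)]\ell^{1/2}.$$

Letting $\delta\to0$ proves (3.1).

Finally, a standard normal vector $G$ in $\mathbb R^d$ satisfies $P(|G|>d^{1/2}+2\ell^{1/2})\le n^{-2}$. Lemma 2 with the Euclidean norm therefore shows that the maximum of $|\xi(x)|$ over the mesh is $O_p(\ell^{1/2})$. By Lemma 1(a) and the oscillation bound, with probability tending to one,

$$\sup_x|Z(x,g)-Z(x,\tilde g)|\le4\delta\ell^{1/2}+\|g-\tilde g\|\max_{\text{mesh}}|\xi(x)|$$

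for all $g,\tilde g\in\mathcal M(b)$. This gives both parts of (3.2), the first by taking $\tilde g=0$. □

PROOF OF THEOREM 1. Write $Y_i=Q_{x_i}(U_i)$, where $Q_x$ is the quantile function of $P_x$. Let φ be nondecreasing with $E_x\phi^2(Y)\le1$ and $\sup|\phi|\le B$, and put $g=\phi\circ Q_x$. We first show that, uniformly in $x$ and φ,

$$N(x)^{1/2}\big[\textstyle\sum_i\alpha_i(x)\phi(Y_i)-\int g\big]=Z(x,g)+o_p(\ell^{1/2}). \tag{3.4}$$

Let $Q^+$ and $Q^-$ be the maximum and minimum of $Q_x$ and the $Q_{x_i}$ with $|x_i-x|\le h$. The functions $g^\pm=\phi\circ Q^\pm$ are nondecreasing and satisfy $g^-\le g\le g^+$. For observations in the window, $g^-(U_i)\le\phi(Y_i)\le g^+(U_i)$.

The distribution functions belonging to $Q^\pm$ are the minimum and maximum of those involved. By (A3), the mass they give to a half-line $H$ differs from $P_x(H)$ by at most $2\omega P_x(H)^{1/2}+\omega^2$. Apply this to the level sets $\{\pm\phi>t\}$ and integrate over $0<t<B$. The Cauchy–Schwarz inequality gives

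$$\int_0^BP_x(\pm\phi>t)^{1/2}dt\le1+\Big(\int_1^B\frac{dt}t\Big)^{1/2}\Big(\int_1^BtP_x(\pm\phi>t)\,dt\Big)^{1/2}\le1+(\log B)^{1/2}.$$

Since $Br_n\to0$ by (2.1) and (A5,∞), we obtain

$$\textstyle\int|g^\pm-g|\le C\omega\ell^{1/2}+2B\omega^2=o(r_n),\qquad\|g^\pm-g\|^2\le2B\int|g^\pm-g|\to0.$$

The left side of (3.4) lies between the two quantities $Z(x,g^\pm)+N(x)^{1/2}\int(g^\pm-g)$. So (3.4) follows from (3.2).

The functions $\max(\phi,0)^2/B$ and $-\min(\phi,0)^2/B$ satisfy the conditions imposed on φ. Applying (3.4) and (3.2) to them gives, uniformly,

$$\textstyle\sum_i\alpha_i(x)\phi^2(Y_i)=\|g\|^2+O_p(Br_n)=\|g\|^2+o_p(1).$$

Now take $\phi=\psi(\cdot-m_\psi(x))$, scaled so that $\max(\|g\|,B^{-1}\sup|\phi|)=1$. Then $g\in\mathcal M(B)$, and the denominator of $T_\psi$ is $1+o_p(1)$. Thus, uniformly,

$$T_\psi(x,m_\psi(x))=Z(x,g)+o_p(\ell^{1/2}).$$

Conversely, let $g\in\mathcal M(B)$ have $\max(\|g\|,B^{-1}\sup|g|)=1$, and extend it to $[0,1]$ by its limits. It arises at $x$ from $\psi=g\circ F_x$ and $m_\psi(x)=0$, where $F_x$ is the continuous distribution function of $P_x$. The supremum in the theorem is therefore $\sup_x\sup_{\mathcal M(B)}|Z(x,g)|+o_p(\ell^{1/2})$. Now apply (3.1) and Lemma 3. □

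PROOF OF THEOREM 2. Let $F$ and $Q$ be the distribution and quantile functions of $f$, and write $\varepsilon_i=Q(U_i)$. Put $v_0=-(f'/f)\circ Q/\lambda_*$, $\ g=\psi\circ Q$ and $g_\theta=\psi(Q-\theta)$. Then $\lambda_\psi=\lambda_*\langle g,v_0\rangle$, and $v_0$ satisfies the hypothesis of Lemma 3.

*Bounded* ψ. Consider nondecreasing ψ with $\|g\|\le1$ and $\sup|\psi|\le b$, where $b$ is as in the Proposition. We claim that for each fixed $M$, uniformly in ψ, $x$ and $|\theta|\le Mr_n$,

$$N(x)^{1/2}\big[\textstyle\sum_i\alpha_i(x)\psi(\varepsilon_i-\theta)-\int g+\lambda_\psi\theta\big]=Z(x,g)+o_p(\ell^{1/2}). \tag{3.5}$$

By (A4), $f_0=f^{1/2}$ is locally absolutely continuous with $f_0'\in L^2(\mathbb R)$. We have

$$\int(g_\theta-g)=2\int_0^\theta\!\!\int\psi(y)f_0(y+t)f_0'(y+t)\,dy\,dt.$$

In $L^2(\mathbb R)$, the distance from $\psi f_0(\cdot+t)$ to $\psi f_0$ is at most $Cb|t|=o(1)$, and $f_0'(\cdot+t)\to f_0'$. Hence $\int(g_\theta-g)=-\theta(\lambda_\psi+o(1))$ uniformly. Since $g_\theta-g$ has constant sign, $\|g_\theta-g\|^2\le2b|\int(g_\theta-g)|\to0$. Now (3.2) proves (3.5).

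Let $k=\infty$ and $b=B$. On $\Psi_n(\rho,\infty)$ we have $\int g=0$ and $\lambda_\psi\ge\rho\lambda_*$. Also $Z(x,g)=O_p(\ell^{1/2})$ uniformly. Taking $M$ large in (3.5) and using monotonicity in θ, we see that the sum there changes sign, and that all its zeros and sign changes lie within $o_p(r_n)$ of $Z(x,g)/(\lambda_\psi N(x)^{1/2})$. Replacing $\varepsilon_i$ by $Y_i-m(x)$ moves each argument in the window by at most $\omega_m(h)$. By monotonicity again,

$$\Big|m_{n,\psi}(x)-m(x)-\frac{Z(x,g)}{\lambda_\psi N(x)^{1/2}}\Big|\le\omega_m(h)+o_p(r_n) \tag{3.6}$$

uniformly. As ψ runs through $\Psi_n(\rho,\infty)$, the function $g$ runs through all members of $\mathcal M(B)$ with $\|g\|=1$ and $\langle g,v_0\rangle\ge\rho$. The assertions for the class follow from (3.1) and Lemma 3. For a single sequence $\psi_n$, use (3.1) with one-element classes, for which $q_n(L)\sim(2L\ell)^{1/2}$.

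*Finite* $k$. Put $b=B^{k/(k-2)}$, $\ \bar b=1/(\beta\ell)$ and $u_0=(B/\bar b)^k$. By (A5,k) and (2.1), for large $n$,

$$b\beta\le C\ell^{k/(2k-4)}h^{1/(k-2)},\qquad u_0\le\ell^{3k/2}/n. \tag{3.7}$$

In particular $b\beta$ is polynomially small, and $b\ell\le\bar b$. Let $\bar\psi$ be ψ clipped at $\pm\bar b$.

For $|\theta|\le Mr_n$, monotonicity and the moment bound give $|g_\theta(u)|\le B\min(u,1-u)^{-1/k}$. Clipping therefore affects only observations with $\min(U_i,1-U_i)<u_0$. The probability that some window contains two of them is $O(n^2hu_0^2)=o(1)$. Since $\max_i\min(U_i,1-U_i)^{-1/k}=O_p(n^{1/k})$, we have uniformly

$$\textstyle\sum_ia_i(x)|\psi-\bar\psi|(\varepsilon_i-\theta)=O_p(\beta Bn^{1/k})=o_p(\ell^{1/2}).$$

Moreover, $N^{1/2}|E\bar\psi(\varepsilon)|\le N^{1/2}\bar bu_0\le Nu_0\to0$. Clipping $g$ at any level $c\ge b\ell$ changes it in norm by at most $(B^kc^{2-k})^{1/2}\le\ell^{1-k/2}$. In particular, $\lambda_{\bar\psi}=\lambda_\psi+o(1)$.

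Let $\tilde g$ be $g$ clipped at $\pm b\ell$ and then centred. Apply (3.5) to $\bar\psi$ and then use (3.2), both with bound $\bar b$. The preceding estimates show that (3.5), and hence (3.6), hold for ψ with $Z(x,\tilde g)$ in place of $Z(x,g)$. We have $\tilde g\in\mathcal M(2b\ell)$, $\ \|\tilde g\|\to1$ and $\langle\tilde g,v_0\rangle\ge\rho-o(1)$. Since κ is continuous, (3.1) and Lemma 3 give the upper bounds and the assertion for a single sequence.

For the lower bound put $b'=2^{-1/(k-2)}b$. Let $g\in\mathcal M(b')$ have $\|g\|=1$ and $\langle g,v_0\rangle\ge\rho$, and set $\psi=g\circ F$. For $|\theta|\le\ell^{1/2}r_n$ and large $n$, (3.7) gives

$$E|\psi(\varepsilon-\theta)|^k\le b'^{\,k-2}(1+Cb'|\theta|)^2\le B^k.$$

Thus $\psi\in\Psi_n(\rho,k)$ and $\tilde g=g$, and (3.1) and Lemma 3 apply again.

If $f$ is symmetric, odd ψ correspond to functions $g$ that are odd about $\frac12$. Clipping preserves this property, so for every $k$ the last assertion follows from the last part of Lemma 3. □

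## APPENDIX

Lemma 1 reduces the monotone functions to $O(\log n)$ coordinates. Lemma 2 compares polynomially small probabilities with Gaussian ones in that dimension. Lemma 3 evaluates the Gaussian quantile.

We use Talagrand's inequality in the following form (Massart, 2000). Let $X$ be the supremum of the absolute values of countably many sums $\sum_i\phi_i(U_i)$. Suppose that the summands are centred and bounded by $M$, and that each sum has variance at most $\sigma^2$. Then, with an absolute constant $C$,

$$P\{X>2EX+C\sigma t^{1/2}+CMt\}\le e^{-t}. \tag{A.1}$$

For centred Gaussian processes the same bound holds without the last term, by Borell's inequality. Suprema over $\mathcal M(b)$ may be restricted to step functions with rational values and breakpoints.

LEMMA 1. *Let* $\beta\ge n^{-1/2}$, $b\ge2$ *and* $b\beta\ell^{1/2}\to0$. *For* $\sum c_i^2\le1$ *and* $\max|c_i|\le\beta$, *put* $Z_c(g)=\sum c_i(g(U_i)-\int g)$. *For each fixed integer* $R\ge1$ *there is a partition of* $(0,1)$ *into at most* $CR\ell$ *intervals, each of length at least* $1/(2Rb^2)$, *with the following properties. Let* Π *be the projection onto its step functions. For large* $n$, *uniformly in* $c$, *and with* $C$ *absolute:*

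(a) *each of* $\sup_{\mathcal M(b)}|Z_c(g-\Pi g)|$ *and* $\sup_{\mathcal M(b)}|W(g-\Pi g)|$ *exceeds* $CR^{-1/4}\ell^{1/2}$ *with probability at most* $n^{-2}$;

(b) $\sup_{\mathcal M(b)}|Z_c(g)|$ *has* $L^{2\ell}$ *norm at most* $C\ell^{1/2}$.

PROOF. Choose $j_0$ with $b^{-2}/2<2^{-j_0}\le b^{-2}$. Cut $(0,1)$ at $2^{-j}$ and $1-2^{-j}$ for $1\le j\le j_0$. This gives $2j_0\le C\ell$ blocks. Divide each block into $R$ equal cells.

Let $p_j$ be the length of block $j$, and let $\Delta_j$ be the oscillation of $g\in\mathcal M(b)$ on it. For each of the two end blocks, $p_j\Delta_j^2\le4$. For any other block, monotonicity shows that throughout one of its neighbours $|g|$ is at least its supremum on the block. That neighbour has length at least $p_j/2$. Summing gives

$$\textstyle\sum_jp_j\Delta_j^2\le16\|g\|^2+8\le24,\qquad\|g-\Pi g\|^2\le24/R.$$

For a cell $S$, let $\Omega_S$ be the supremum of $|Z_c(1_{S'})|$ over intervals $S'\subset S$. Symmetrize, condition on the $U_i$, and put them in increasing order. The inequalities of Doob and Khintchine give

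$$E\Omega_S^4\le CE\big[\textstyle\sum_ic_i^21_S(U_i)\big]^2\le C(|S|^2+\beta^2|S|)\le C|S|^2,$$

since $\beta^2\le|S|$ for large $n$. The maximum $\Omega_j$ over the $R$ cells of block $j$ therefore satisfies $E\Omega_j^2\le Cp_jR^{-1/2}$.

Integrating over level sets shows that $|Z_c((g-\Pi g)1_S)|$ is at most $\Omega_S$ times the oscillation of $g$ on $S$. Hence

$$\sup_g|Z_c(g-\Pi g)|\le\sup_g\textstyle\sum_j\Delta_j\Omega_j\le\big(24\sum_j\Omega_j^2/p_j\big)^{1/2}.$$

The right side has expectation at most $CR^{-1/4}\ell^{1/2}$. The same argument applies to $W$, for which $E\Omega_S^4=C|S|^2$ by scaling. Now (A.1) with $t=2\ell$ proves (a).

For (b) take $R=1$. Expansion in an orthonormal basis gives $E\sup_g|Z_c(\Pi g)|^2\le2j_0$. Thus $E\sup_g|Z_c(g)|\le C\ell^{1/2}$. Integrating (A.1) bounds the $L^{2\ell}$ norm by $C(\ell^{1/2}+b\beta\ell)$. □

The next lemma uses Lindeberg's replacement method in multiplicative form. General Gaussian couplings, such as those of Zaitsev (1987) and Chernozhukov, Chetverikov and Kato (2014), serve a similar purpose. We argue directly so as to lose no power of $\log n$ in the range of $B$.

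LEMMA 2. *Let* $V_1,\dots,V_n$ *be i.i.d. in* $\mathbb R^d$, $d=O(\ell)$, *with mean zero, identity covariance and* $|V_i|\le M$. *Let* $\sum c_i^2=1$, $\max|c_i|\le\beta$ *and* $\eta=M\beta\ell^{1/2}\to0$. *Put* $\xi=\sum c_iV_i$, *and let* $G$ *be standard normal in* $\mathbb R^d$. *For fixed* $\delta>0$ *and large* $n$, *uniformly in* $c$, $t$ *and seminorms* $p$ *with* $p(z)\le|z|$,

$$P\{p(\xi)\ge t+\delta\ell^{1/2}\}\le n^\delta P\{p(G)>t\}+n^{-2}.$$

*The same holds with* ξ *and* $G$ *interchanged.*

PROOF. Put $\mu=\delta\ell^{1/2}/3$ and

$$p_1(z)=\inf_y\{p(y)+|z-y|^2/(2\mu)\},\qquad p_2(z)=Ep_1(z+d^{-1/2}G).$$

The Moreau envelope $p_1$ is within $\mu/2$ of $p$. Its gradient is bounded by 1 and is Lipschitz with constant $1/\mu$. Thus $|p_2-p|\le\mu/2+1\le\mu$. The first three derivatives of $p_2$ have operator norms at most $1$, $1/\mu$ and $d^{1/2}/\mu$, the last by Gaussian integration by parts.

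Take a smooth nondecreasing function σ equal to $-3$ on $(-\infty,\delta/3]$ and to 0 on $[2\delta/3,\infty)$. Set $\Lambda(z)=\ell\,\sigma(\ell^{-1/2}(p_2(z)-t))$. Then

$$1\{p\ge t+\delta\ell^{1/2}\}\le e^\Lambda\le1\{p>t\}+n^{-3}, \tag{A.2}$$

and $|\Lambda'|\le C\ell^{1/2}$, $\ |\Lambda''|\le C$, $\ |\Lambda'''|\le C\ell^{1/2}$ in operator norm.

Fix $z$, and write $\Delta=\Lambda(z+y)-\Lambda(z)$, $\ A=\Lambda'(z)y$ and $u=\ell^{1/2}|y|$. Taylor's formula gives

$$|\Delta|+|A|\le Cu,\qquad|\Delta-A|\le C|y|^2,\qquad|\Delta-A-\tfrac12\Lambda''(z)[y,y]|\le Cu|y|^2.$$

It follows that $|\Delta^2-A^2|\le Cu|y|^2$ and $|\Delta|^3\le Cu(A^2+u|y|^2)$. Therefore

$$\big|e^\Delta-1-A-\tfrac12\Lambda''(z)[y,y]-\tfrac12A^2\big|\le Cue^{Cu}(A^2+|y|^2).$$

For $y=c_iV_i$ we have $u\le\eta$, so the right side has expectation at most $C\eta\ell c_i^2$. For $y=c_iG$ we have $u\le\eta d^{-1/2}|G|$, because $M^2\ge d$. The Cauchy–Schwarz inequality then gives the same bound. The quadratic polynomial subtracted from $e^\Delta$ has the same expectation in both cases, and that expectation is $1+O(\ell\beta^2)=1+o(1)$. Hence, uniformly in $z$,

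$$\big|\log Ee^{\Lambda(z+c_iV_i)}-\log Ee^{\Lambda(z+c_iG)}\big|\le C\eta\ell c_i^2.$$

Replace the $V_i$ one at a time by independent copies of $G$, conditioning on the other summands. This yields $|\log Ee^{\Lambda(\xi)}-\log Ee^{\Lambda(G)}|\le C\eta\ell$. Both assertions follow from (A.2). □

For the last lemma we need a known distribution. Project a standard normal vector onto the cone $\{0\le y_1\le\dots\le y_\nu\}$. The squared length of the projection is a mixture of chi-square laws whose weights are the intrinsic volumes of the cone (see Shapiro, 1985). The random number of degrees of freedom is a sum of independent Bernoulli variables with means $1/(2j)$, $1\le j\le\nu$ (Kabluchko, Vysotsky and Zaporozhets, 2017, Section 2.2 and Theorem 4.2). Those authors also study large deviations of these weights.

LEMMA 3. *Let* $b\to\infty$, $b^2\le n$, $2\ell^{-1}\log b\to D$, $0<L<1$ *and* $0\le\rho<1$. *Let* $v_0\in L^2(0,1)$ *be such that the supremum of* $\langle g,v_0\rangle$ *over* $\bigcup_c\mathcal M(c)$ *is* 1. *For*

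$$\mathcal G_n=\{g\in\mathcal M(b):\langle g,v_0\rangle\ge\rho\}$$

*we have* $\ell^{-1/2}q_n(L)\to\kappa(\rho)$. *This remains true if* $\|g\|=1$ *is required. For* $\mathcal G_n=\mathcal M(b)$ *the limit is* κ(0). *If* $v_0$ *is odd about* $\frac12$ *and only such* $g$ *are admitted,* $D$ *is replaced by* $D/2$.

PROOF. The assertion for $\mathcal M(b)$ is the case $\rho=0$ with $v_0$ nondecreasing, since centred nondecreasing functions have nonnegative inner products.

The function $t^2-J(t)$ is nondecreasing. Rotating a feasible point of (1.3) towards the $t$-axis therefore keeps it feasible, so κ is nonincreasing in ρ. It is also continuous in ρ and $L$.

Put $\tau=\ell^{-1/4}$. Divide the middle interval $[\tau,1-\tau]$ into $R=\lceil\ell^{1/2}\rceil$ equal cells, and each of the two ends into ν equal cells, where $\ell^{-1}\log\nu\to D$. Let Π now refer to this partition. Let $\mathcal C$ be the cone of nondecreasing step functions that vanish on the middle, and put

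$$\chi=\sup\{W(g):g\in\mathcal C,\ \|g\|\le1\}.$$

The cone $\mathcal C$ is an orthogonal product of two copies of the cone described above. Hence, for $\lambda<1$,

$$Ee^{\lambda\chi^2/2}=\prod_{j=1}^\nu\Big[1+\frac{(1-\lambda)^{-1/2}-1}{2j}\Big]^2=n^{D[(1-\lambda)^{-1/2}-1]+o(1)}. \tag{A.3}$$

Differentiation shows that

$$J(t)=\sup_{0\le\lambda<1}\{\lambda t^2-2D[(1-\lambda)^{-1/2}-1]\}.$$

Markov's inequality now gives

$$P\{\chi\ge t\ell^{1/2}\}\le n^{-J(t)/2+o(1)}. \tag{A.4}$$

If $D>0$, the limiting exponent in (A.3) is differentiable on $(-\infty,1)$ and its derivative diverges at 1. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then gives equality in (A.4).

*Upper bound.* Take $\nu=\lceil b^2\rceil$. Outside an event of probability $O(n^{-2})$, the oscillation of Brownian motion on $S$ is at most $C(|S|\ell)^{1/2}$ whenever $S$ is a cell or one of the two ends. We work outside this event. Every $g\in\mathcal M(b)$ satisfies $|g|\le\tau^{-1/2}$ on the middle. Integrating over level sets as in Lemma 1 gives

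$$|W(g-\Pi g)|\le C\ell^{1/2}[(\tau R)^{-1/2}+b(\tau/\nu)^{1/2}]=O(\ell^{3/8}).$$

Let $v$ be the projection of $v_0$ onto the closed cone of centred nondecreasing functions. (In Theorem 2 it corresponds to the optimal score of Feng et al., 2024.) Then $\|v\|=1$ and $\langle g,v\rangle\ge\langle g,v_0\rangle$ on that cone. Let $v_n$ be the restriction of $\Pi v$ to the middle, normalized to unit length. Since $v_n\to v$ in $L^2$, we have $\gamma=\langle g,v_n\rangle\ge\rho-o(1)$ uniformly on $\mathcal G_n$.

Decompose orthogonally

$$\Pi g=\gamma v_n+g_0+g_1+g_2.$$

Here $g_0$ is supported on the middle and is orthogonal to $v_n$. The function $g_1\in\mathcal C$ equals $\min(\Pi g,0)$ on the left end and $\max(\Pi g,0)$ on the right end. The function $g_2$ is what remains on the ends, and it is monotone on each of them.

A negative value of $\Pi g$ on the right end is an upper bound for $\Pi g$ on $(0,1-\tau)$, and symmetrically on the left. Since $\|\Pi g\|\le1$, this gives $|g_2|\le2$. Thus $|W(g_2)|\le C(\tau\ell)^{1/2}$, and

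$$W(g)\le\gamma\zeta+(1-\gamma^2)^{1/2}\tilde\chi+o(\ell^{1/2}).$$

In this bound $\zeta=W(v_n)$ is standard normal and independent of $\tilde\chi$, and $\tilde\chi^2$ is $\chi^2$ plus an independent chi-square variable with $R-1$ degrees of freedom. As $R=o(\ell)$, the asymptotics in (A.3) and the bound (A.4) hold for $\tilde\chi$ too.

Each of the independent variables $\zeta^2/\ell$ and $J(\tilde\chi/\ell^{1/2})$ exceeds a fixed $y>0$ with probability at most $n^{-y/2+o(1)}$. Splitting the range of the first into finitely many short intervals gives

$$P\{\zeta^2/\ell+J(\tilde\chi/\ell^{1/2})>2L+\delta\}\le n^{-L-\delta/2+o(1)}.$$

Since κ is nonincreasing and continuous in ρ, it follows that, outside an event of probability $o(n^{-L})$, the variable $\ell^{-1/2}\sup_{\mathcal G_n}W(g)$ is at most $o(1)$ plus the value of κ(ρ) with $2L+\delta$ in place of $2L$. The same applies to $-W$. Letting $\delta\to0$ gives $\limsup\ell^{-1/2}q_n(L)\le\kappa(\rho)$.

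*Lower bound.* Fix $\gamma\in(\rho,1)$. Choose a bounded, centred, nondecreasing $v_1$ with $\|v_1\|=1$ and $\gamma\langle v_1,v_0\rangle>\rho$. For large $n$ it belongs to $\mathcal G_n$. This gives the lower bound $(2L)^{1/2}$ and settles the case $D=0$.

Let $D>0$ and take $\nu=\lfloor b^2/\ell\rfloor$. When $\chi>0$, let $\hat g\in\mathcal C$ be the unit vector with $W(\hat g)=\chi$. Then $|\hat g|\le(\nu/\tau)^{1/2}=o(b)$. Its support has measure at most $2\tau$, so its inner products with $1$, $v_0$ and $v_1$ tend to zero uniformly. Consequently

$$g=\gamma v_1+(1-\gamma^2)^{1/2}\big(\hat g-\textstyle\int\hat g\big)$$

has $\|g\|\to1$, and $g/\|g\|\in\mathcal G_n$ for large $n$.

Let ζ now be the integral of $v_1\,dW$ over the middle. It is independent of χ, and its variance tends to one. Outside an event of probability $O(n^{-2})$,

$$W(g)=\gamma\zeta+(1-\gamma^2)^{1/2}\chi+o(\ell^{1/2}).$$

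Take $z,t>0$ with $z^2+J(t)<2L$. By equality in (A.4), the event $\{\zeta\ge z\ell^{1/2},\ \chi\ge t\ell^{1/2}\}$ has probability at least $n^{-L+\delta}$ for some $\delta>0$ and all large $n$. Hence

$$\liminf\ell^{-1/2}q_n(L)\ge\gamma z+(1-\gamma^2)^{1/2}t.$$

Maximize over $z$ and $t$, and let $\gamma\downarrow\rho$. Only unit vectors were used in this lower bound.

In the odd case, restrict $\mathcal C$ to its odd members. These form a single copy of the cone, so the square in the product (A.3) disappears and $D$ is halved. In the upper bound $g_1$ is odd, because the partition is symmetric. In the lower bound $v_1$ can be taken odd, because passing to the odd part preserves monotonicity and the inner product with $v_0$ and does not increase the norm. The rest of the proof is unchanged. □
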